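# The exact order of the error of ℓ₁ minimisation with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb R^N$ from $\Phi x+e$ by $\ell_1$ minimisation with tolerance $\epsilon\ge0$, where $\Phi$ has the restricted isometry property. For every such matrix, every sparse signal, every noise vector and every tolerance we determine the error up to a constant factor, in a mixed $\ell_2$–$\ell_1$ norm. This sharpens the upper estimates of Wojtaszczyk and of Brugiapaglia and Adcock and provides matching lower estimates. We also show how to choose the tolerance from the data, without knowing the noise level or the sparsity.

## 1 Introduction

In compressed sensing a signal $x\in\mathbb R^N$ is observed through $y=\Phi x+e\in\mathbb R^d$, where $\Phi$ is a known matrix and $e$ is an unknown error. Write $\Sigma_k$ for the vectors with at most $k$ non-zero entries, and put
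$$s_k(x)=k^{-1/2}\min\{\|x-z\|_1: z\in\Sigma_k\}.$$
The matrix has RIP$(2k,\delta)$, where $2k\le N$, if
$$(1-\delta)\|v\|_2\le\|\Phi v\|_2\le(1+\delta)\|v\|_2\qquad(v\in\Sigma_{2k}).$$
We assume throughout that $\Phi$ is onto. We fix $0<\delta_0<\sqrt2-1$, and the constants $c,C,C_1,C_2$ depend only on $\delta_0$. Our RIP is written without squares, so after rescaling $\Phi$ the condition $\delta<\sqrt2-1$ is the sharp condition $\delta_{2k}<1/\sqrt2$ of Cai and Zhang [6].

The decoders under study are
$$\Delta^\epsilon(y)=\operatorname{Argmin}\{\|z\|_1:\|y-\Phi z\|_2\le\epsilon\},\qquad\epsilon\ge0. \tag{1}$$
Statements about $\Delta^\epsilon(y)$ apply to every minimiser. When $\epsilon$ bounds the noise, the basic estimate is due to Candès, Romberg and Tao [7]; for the present range of $\delta$ see [6].

**Theorem 1.1.** *If $\Phi$ has RIP$(2k,\delta_0)$ and $\|e\|_2\le\epsilon$, then*
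$$\|\Delta^\epsilon(\Phi x+e)-x\|_2\le C(\epsilon+s_k(x)).$$

To treat larger noise, Wojtaszczyk [16, Theorem 2.3] introduced the norm
$$\|e\|_\Phi=\max\big(\|e\|_2,\ k^{-1/2}\min\{\|w\|_1:\Phi w=e\}\big).$$

**Theorem 1.2.** *If $\Phi$ has RIP$(2k,\delta_0)$, then*
$$\|\Delta^0(\Phi x+e)-x\|_2\le C(\|e\|_\Phi+s_k(x)), \tag{2}$$
*and for $0<\epsilon\le\|e\|_2$*
$$\|\Delta^\epsilon(\Phi x+e)-x\|_2\le C\big(\epsilon+(1-\epsilon/\|e\|_2)\|e\|_\Phi+s_k(x)\big). \tag{3}$$

The closest related results are the following.

- Brugiapaglia and Adcock [5] prove the bound $C(\epsilon+\mathcal Q\,(\|e\|_2-\epsilon)_++s_k(x))$, where the quotient $\mathcal Q$ is comparable with $\max\|e\|_\Phi/\|e\|_2$. They also treat matrices with the robust null space property. Quotient estimates for random matrices can be found in [5, 8, 10]. These are upper estimates, and they do not identify the error for a given $x$ and $e$.
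- Javanmard and Montanari [11] and Bellec and Kuchibhotla [2] approximate the penalised or the $\ell_1$-constrained Lasso by thresholding $x+\Phi^Te$. Their applications concern random designs and parameters which keep the error in a cone of nearly sparse vectors. We borrow from them the idea of such a comparison. Lower bounds and instance-specific rates for the Lasso in statistical models are given in [1, 12], and the sensitivity of (1) to $\epsilon$ for random $\Phi$ and $e$ is studied in [4].
- Some other decoders need no bound on the noise. The square-root Lasso has error $C(\|e\|_2+s_k(x))$ [14], and for small $\delta$ several greedy methods admit bounds in terms of the largest entries of $\Phi^Te$ [9]. These methods are tuned using $k$.

We address two questions, the first of which was asked in [16].

1. What is the actual error of $\Delta^\epsilon$, for a given matrix, signal and noise?
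2. What can the best choice of $\epsilon$ achieve, and can it be made from the data?

We measure errors in the norm
$$\|v\|_{[k]}=\max(\|v\|_2,\ k^{-1/2}\|v\|_1),$$
so all our upper estimates hold in the Euclidean norm as well. The answers involve two functions of the noise,
$$D_\epsilon(e)=\min_{\|r\|_2\le\epsilon}\|e-r\|_\Phi,\qquad \|e\|_{*,k}=\max_{\#S\le k}\|(\Phi^Te)_S\|_2,$$
where $v_S$ is the restriction of $v$ to $S$. Our results are as follows.

1. For all $x\in\Sigma_k$, all $e$ and all $\epsilon\ge0$,
$$\|\Delta^\epsilon(\Phi x+e)-x\|_{[k]}\asymp\|u-x\|_2+D_\epsilon(e),$$
where $u$ is the soft thresholding of $x+\Phi^Te$ at a level given by one scalar equation. The decoded vector lies within $C\sqrt\delta$ times this quantity of $u$ in the Euclidean norm. General $x$ cost an additive $Cs_k(x)$ (Theorem 2.3).
2. For each $\Phi$, $e$ and $\epsilon$, the largest error over $x\in\Sigma_k$ is of order
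$$\|e\|_{*,k}+\sqrt{(\epsilon^2-\|e\|_2^2)_+}+D_\epsilon(e)$$
(Theorem 2.4). This implies Theorems 1.1 and 1.2 and the RIP bound of [5]. It can be smaller than the bounds in Theorem 1.1, (3) and [5] by an arbitrarily large factor.
3. Given $k$, one can choose $\epsilon$ from the data so that $\|e\|_\Phi$ in (2) is replaced by $\|e\|_{*,k}$, which is equivalent to its dual norm. No choice of $\epsilon$ does better for all sparse signals. With no input except $\Phi$ and $y$, one obtains the Euclidean error $C(\|e\|_2+s_k(x))$ for all RIP orders $k$ at once (Theorem 3.1).

## 2 General estimates

We begin with some remarks on the decoders. Let $z=\Delta^\epsilon(y)$ and $b=\Phi^T(y-\Phi z)$.

1. If $z\ne0$, then $\|y-\Phi z\|_2=\epsilon$.
2. If $\|z'\|_1\le\|z\|_1$, then $\langle b,z-z'\rangle\ge0$.
3. If $z_j\neq 0$, then $b_j=\|b\|_\infty\operatorname{sgn}z_j$.

These are trivial when $z=0$ or $\epsilon=0$. Otherwise no $z'$ with $\|z'\|_1\le\|z\|_1$ has residual less than $\epsilon$, since a slightly smaller multiple of it would contradict the minimality of $z$. This gives Remark 1 and shows that $z$ minimises the residual over that $\ell_1$ ball. Remark 2 is the first order condition for this minimum. It says that $\langle b,z\rangle=\|b\|_\infty\|z\|_1$, which gives Remark 3.

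For a set $S$ of indices put
$$G_S(v)=k^{-1/2}(\|v_{S^c}\|_1-\|v_S\|_1).$$
The next proposition collects the consequences of RIP that we need. Parts 1–4 use the block decomposition of [7]. Part 5 is a robust null space property, and its proof is that of Cai and Zhang [6]; see also [15]. We include the arguments because we need these particular forms.

**Proposition 2.1.** *Let $\Phi$ have RIP$(2k,\delta)$ with $\delta\le\delta_0$. For $v\in\mathbb R^N$, $e\in\mathbb R^d$ and $\#S\le k$:*

1. $\|\Phi v\|_2\le\sqrt2(\|v\|_2+k^{-1/2}\|v\|_1)$, *and* $\|\Phi v\|_2\le\|\Phi v\|_\Phi\le3\|v\|_{[k]}$;
2. $|\langle e,\Phi v\rangle|\le2\|e\|_{*,k}\|v\|_{[k]}$;
3. $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le12\delta\|v\|_{[k]}^2$;
4. $\|v\|_{[k]}\le2\|\Phi v\|_2+4k^{-1/2}\|v\|_1$;
5. $\|v\|_{[k]}\le C_1G_S(v)+C_2\|\Phi v\|_2$.

*Proof.* Write $v=v^0+v^1+\cdots$, where $v^0$ carries the $k$ entries of largest modulus, $v^1$ the next $k$, and so on. Since $\|v^{i+1}\|_2\le k^{-1/2}\|v^i\|_1$,
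$$\sum_{i\ge1}\|v^i\|_2\le k^{-1/2}\|v\|_1,\qquad\sum_{i\ge0}\|v^i\|_2\le2\|v\|_{[k]}.$$
Summing over the blocks and using $1+\delta<\sqrt2$ gives 1 and 2. Every principal $2k\times2k$ submatrix of $\Phi^T\Phi-I$ has norm at most $3\delta$, so summing over pairs of blocks gives 3. Part 4 follows from $\|v\|_2\le\|v^0\|_2+k^{-1/2}\|v\|_1$ and
$$(1-\delta)\|v^0\|_2\le\|\Phi v\|_2+(1+\delta)k^{-1/2}\|v\|_1.$$

In 5 we may take $S$ to index the $k$ largest entries, since this minimises $G_S(v)$. Put $\alpha=\sqrt2+1$, $\beta=\sqrt2-1$ and
$$\kappa(\eta)=(1-\delta_0)^2\alpha^2-(1+\delta_0)^2\beta^2-4\delta_0(1+\eta)^2.$$
We have $\kappa(0)=4\sqrt2(\beta-\delta_0)(\alpha-\delta_0)>0$. Fix $\eta>0$ with $\kappa(\eta)>0$ and let $C_1=4(2+\eta)/\eta$.

If $\|v_{S^c}\|_1>(1+\eta)\|v_S\|_1$, then $4k^{-1/2}\|v\|_1\le C_1G_S(v)$, and 5 follows from 4.

Otherwise put $A=\|v_S\|_2$ and $t=(1+\eta)\|v_S\|_1/k$. The vector $v_{S^c}$ belongs to the polytope of vectors $\xi$ supported in $S^c$ with $\|\xi\|_\infty\le t$ and $\|\xi\|_1\le kt$. The vertices of this polytope are $k$-sparse. Hence $v_{S^c}=\mathbb E\xi$ for a random $\xi\in\Sigma_k$, supported in $S^c$, with $\|\xi\|_2\le(1+\eta)A$. Since $\alpha^2-\beta^2=2(\alpha+\beta)=4\sqrt2$, RIP gives
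$$4\sqrt2\,\langle\Phi v_S,\Phi v\rangle=\mathbb E\big(\|\Phi(\alpha v_S+\xi)\|_2^2-\|\Phi(\beta v_S-\xi)\|_2^2\big)\ge\kappa(\eta)A^2.$$
Thus $A\le8\kappa(\eta)^{-1}\|\Phi v\|_2$. As $k^{-1/2}\|v\|_1\le(2+\eta)A$, part 4 yields $\|v\|_{[k]}\le C\|\Phi v\|_2$. Finally $G_S(v)\ge-\|v\|_{[k]}$, so
$$\|v\|_{[k]}-C_1G_S(v)\le(1+C_1)C\|\Phi v\|_2.\qquad\square$$

We now define the vector with which the decoder will be compared. Given $x,e,\epsilon$, put
$$a=\Phi^Te,\qquad\gamma=\epsilon^2-\|e\|_2^2,\qquad\tau=\sqrt{(\gamma+\|a\|_2^2)_+},$$
$$u=\operatorname{Argmin}\{\|w\|_1:\|x+a-w\|_2\le\tau\}. \tag{4}$$
This is problem (1) for the identity matrix, so Remarks 1–3 solve it. If $\tau\ge\|x+a\|_2$ then $u=0$. Otherwise
$$u_j=\operatorname{sgn}(x_j+a_j)\,(|x_j+a_j|-\lambda)_+,\qquad\text{where}\quad\sum_{j=1}^N\min(|x_j+a_j|,\lambda)^2=\tau^2.$$

The following comparison is the key step. It needs neither RIP nor sparsity.

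**Proposition 2.2.** *Let $z=\Delta^\epsilon(\Phi x+e)$, $h=z-x$ and $g=u-x$. At least one of the following holds:*

(A) $\|u\|_1\le\|z\|_1$ *and* $\|\Phi h\|_2^2+\|g\|_2^2\le2\langle\Phi h,\Phi g\rangle$;

(B) $\|\Phi h\|_2^2+\|g\|_2^2\le2\langle h,g\rangle$;

(C) $z=u=0$.

*Proof.* Let $b=\Phi^T(e-\Phi h)$ and
$$P=\|e-\Phi h\|_2^2-\|e\|_2^2=\|\Phi h\|_2^2-2\langle a,h\rangle,$$
$$Q=\|a-g\|_2^2-\|a\|_2^2=\|g\|_2^2-2\langle a,g\rangle.$$
We have $P\le\gamma$, with equality if $z\ne0$. If $\tau>0$, then $Q\le\gamma$, with equality if $u\neq0$. Expressing $\langle a,h\rangle$ and $\langle a,g\rangle$ through $P$ and $Q$, we obtain
$$2\langle b,z-u\rangle=2\langle\Phi h,\Phi g\rangle-\|\Phi h\|_2^2-\|g\|_2^2+Q-P, \tag{5}$$
$$2\langle a-g,u-z\rangle=2\langle h,g\rangle-\|\Phi h\|_2^2-\|g\|_2^2+P-Q. \tag{6}$$

If $\tau=0$, then $g=a$ and $Q=-\|a\|_2^2\ge\gamma\ge P$. The left side of (6) vanishes, and we get (B). From now on let $\tau>0$.

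If $\|z\|_1>\|u\|_1$, then $z\ne0$, so $Q\le\gamma=P$. By Remark 2 the left side of (5) is non-negative, and we get (A).

If $\|z\|_1\le\|u\|_1$ and $u\ne0$, then $P\le\gamma=Q$. By Remark 2 applied to (4), the left side of (6) is non-negative, and we get (B).

The only remaining possibility is (C). $\square$

Here is our main result.

**Theorem 2.3.** *Let $\Phi$ have RIP$(2k,\delta)$ with $\delta\le\delta_0$. For arbitrary $x\in\mathbb R^N$, $e\in\mathbb R^d$ and $\epsilon\ge0$, define $u$ by (4) and put*
$$M=\|u-x\|_2+D_\epsilon(e)+s_k(x).$$
*Then*
$$\frac{M-3s_k(x)}{57}\le\|\Delta^\epsilon(\Phi x+e)-x\|_{[k]}\le CM \tag{7}$$
*and*
$$\|\Delta^\epsilon(\Phi x+e)-u\|_2\le C\sqrt\delta\,M. \tag{8}$$

*Proof.* Keep the notation of Proposition 2.2, and write
$$H=\|h\|_{[k]},\qquad D=D_\epsilon(e),\qquad s=s_k(x),\qquad R=D+2s.$$
Let $S$ index the $k$ largest entries of $x$. For every $v$, the triangle inequality and $\|v_S\|_1\le\sqrt k\|v\|_2$ give
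$$G_S(v)\le k^{-1/2}(\|x+v\|_1-\|x\|_1)+2s,\qquad k^{-1/2}\|v\|_1\le2\|v\|_2+G_S(v). \tag{9}$$

By the definition of $D$ there is $w$ with $\|e-\Phi w\|_2\le\epsilon$ and $\|w\|_1\le\sqrt kD$. Then $x+w$ is feasible in (1), so $\|z\|_1\le\|x\|_1+\sqrt kD$ and $G_S(h)\le R$. From Proposition 2.1(5) and (9),
$$H\le C(R+\|\Phi h\|_2),\qquad H\le2\|h\|_2+R. \tag{10}$$
In the other direction, $\|e-\Phi h\|_2\le\epsilon$ implies
$$D\le\|\Phi h\|_\Phi\le3H. \tag{11}$$

In each case of Proposition 2.2 we shall prove that
$$H\le CM,\qquad\|g\|_2\le54H+2s,\qquad\|h-g\|_2^2\le C\delta M^2.$$
Together with (11), these three inequalities give the theorem.

*Case (A).* Since $\|u\|_1\le\|z\|_1$, we also have $G_S(g)\le R$. By (9),
$$\|g\|_{[k]}\le2\|g\|_2+R\le2M.$$
Inequality (A) gives $\|\Phi h\|_2\le2\|\Phi g\|_2\le12M$, so $H\le CM$ by (10). It also gives
$$\|g\|_2^2\le2\|\Phi h\|_2\|\Phi g\|_2\le18H(2\|g\|_2+R).$$
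Hence $\|g\|_2\le\max(R,54H)$, which is at most $54H+2s$ by (11). Finally, (A) can be rewritten as
$$\|\Phi(h-g)\|_2^2\le\|\Phi g\|_2^2-\|g\|_2^2.$$
Two applications of Proposition 2.1(3) now yield
$$\|h-g\|_2^2\le12\delta\big(\|g\|_{[k]}^2+\|h-g\|_{[k]}^2\big)\le C\delta M^2.$$

*Case (B).* Here $\|\Phi h\|_2^2+\|g\|_2^2\le2H\|g\|_2$. In particular $\|g\|_2\le2H$. By (10) we have $H\le C(R+\sqrt{2H\|g\|_2})$, and therefore $H\le CM$. Rewriting (B), we get
$$\|h-g\|_2^2\le\|h\|_2^2-\|\Phi h\|_2^2\le12\delta H^2\le C\delta M^2.$$

*Case (C).* Now $h=g$, and (10) gives $\|g\|_2\le H\le2\|g\|_2+R\le 2M$. $\square$

The theorem also gives lower estimates in the Euclidean norm. By (7) and (10),
$$\|u-x\|_2\le114\|z-x\|_2+116(D_\epsilon(e)+s_k(x)).$$
So whenever $D_\epsilon(e)+s_k(x)\le\|u-x\|_2/232$, we have
$$\|z-x\|_2\asymp\|u-x\|_2,\qquad\big|\|z-x\|_2-\|u-x\|_2\big|\le C\sqrt\delta\,\|u-x\|_2.$$
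This covers all $x\in\Sigma_k$ and $\|e\|_2\le\epsilon$. At the other extreme, $\epsilon=0$, we have $\Phi h=e$. Then (10) and Proposition 2.1(3) refine (2) to
$$\big|\|\Delta^0(\Phi x+e)-x\|_2-\|e\|_2\big|\le C\sqrt\delta\,(\|e\|_\Phi+s_k(x)).$$

Next we find the best estimate in which, as in Theorem 1.2, the signal enters only through $s_k(x)$. Put
$$B(e,\epsilon)=\|e\|_{*,k}+\sqrt{(\epsilon^2-\|e\|_2^2)_+}+D_\epsilon(e).$$
The use of large signals for the lower estimate is in the spirit of [1].

**Theorem 2.4.** *Let $\Phi$ have RIP$(2k,\delta_0)$ and let $e\in\mathbb R^d$.*

1. *For all $x\in\mathbb R^N$ and $\epsilon\ge0$,*
$$\|\Delta^\epsilon(\Phi x+e)-x\|_{[k]}\le C(B(e,\epsilon)+s_k(x)).$$
2. *For each $t>0$ there is $x\in\Sigma_k$ such that, for all $\epsilon\ge0$,*
$$\|\Delta^\epsilon(\Phi x+e)-x\|_{[k]}\ge\min(t,B(e,\epsilon)/14).$$
3. *If $d<N$, then for all $\epsilon,\theta\ge0$,*
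$$\sup_{s_k(x)\le\theta}\|\Delta^\epsilon(\Phi x+e)-x\|_{[k]}\asymp B(e,\epsilon)+\theta.$$

*Proof.* From $P\le\gamma$ and Proposition 2.1(2) we get $\|\Phi h\|_2^2\le\gamma_++4\|e\|_{*,k}H$. By (10),
$$H\le C\Big(R+\sqrt{\gamma_+}+2\sqrt{\|e\|_{*,k}H}\Big),$$
which implies 1.

For 2, choose $T$ with $\#T=k$ and $\|a_T\|_2=\|e\|_{*,k}$. For $j\in T$ choose $\omega_j=\pm1$ with $\omega_ja_j=|a_j|$. Let $x_j=-t\omega_j$ on $T$ and $x_j=0$ elsewhere.

Suppose that $H<t$. Then $\operatorname{sgn}z_j=-\omega_j$ on $T$, so by Remark 3 we have $|a_j-b_j|=|a_j|+\|b\|_\infty$ there. Since $a-b=\Phi^T\Phi h$,
$$\|e\|_{*,k}\le\|(\Phi^T\Phi h)_T\|_2\le\sqrt2\|\Phi h\|_2\le5H.$$
Also $z\ne0$, so
$$\gamma=P\le9H^2+4\|e\|_{*,k}H\le29H^2.$$
With (11) this gives $B(e,\epsilon)\le(5+6+3)H$.

For 3, take $v\in\ker\Phi$ with $k^{-1/2}\|v\|_1=\theta$. The signals $\pm v$ produce the same data, so one of them has error at least $\theta$. Combine this with 1 and 2. $\square$

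To recover the earlier results, note that $\|e\|_{*,k}\le\sqrt2\|e\|_2\le\sqrt2(\epsilon+D_\epsilon(e))$. Hence $B(e,\epsilon)\le3(\epsilon+D_\epsilon(e))$. If $\|e\|_2\le\epsilon$, then $D_\epsilon(e)=0$ and we obtain Theorem 1.1. Otherwise the choice $r=\epsilon e/\|e\|_2$ gives
$$D_\epsilon(e)\le(1-\epsilon/\|e\|_2)\|e\|_\Phi,$$
and we obtain Theorem 1.2 and the bound of [5].

## 3 Examples and comments

**Examples.** As in [16], we use a matrix with a weakly measured direction. Let $\delta=2k/m\le\delta_0$ and $0<\theta<1$. In $\mathbb R^m$ put
$$v=m^{-1/2}(1,\dots,1),\qquad f=2^{-1/2}(1,-1,0,\dots,0),\qquad\Phi=I-(1-\theta)vv^T.$$
For $w\in\Sigma_{2k}$ we have $\langle w,v\rangle^2\le\delta\|w\|_2^2$, so $\Phi$ has RIP$(2k,\delta)$. Moreover $\|f\|_\Phi\le\sqrt2$ and $\|v\|_\Phi=\theta^{-1}\sqrt{m/k}$. Taking the direct sum with a wide RIP matrix gives the same examples with $d\ll N$. We let $\theta\to0$.

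1. Let $e=f+v$ and $\epsilon=1$. Choosing $r=v$ gives $B(e,1)\le2\sqrt2$, so the error is bounded on $\Sigma_k$. The right side of (3) and the bound of [5] both tend to infinity.
2. Let $e=v$ and $\epsilon=1$. Then $B(e,1)=\theta\sqrt{k/m}$, so the error tends to zero uniformly on $\Sigma_k$. Theorem 1.1 gives only a constant.
3. Let $x=0$, $e=v$ and $\epsilon=0$. Then $z=v/\theta$, $u=\theta v$ and $M=\theta+\theta^{-1}\sqrt{m/k}$. Thus $\|z-u\|_2/M\to\sqrt{\delta/2}$, and the factor $\sqrt\delta$ in (8) is optimal.

The third example shows that $D_\epsilon(e)$ cannot be omitted even from a Euclidean upper estimate. On the other hand, the lower estimate in (7) does need the mixed norm in general. For $\Phi=I_N$, $\epsilon=0$ and a constant vector $e$, the Euclidean error is $\|e\|_2$, while $D_0(e)=\sqrt{N/k}\,\|e\|_2$.

**Choosing the tolerance.** The function $B(e,\cdot)$ has its minimum $\|e\|_{*,k}$ at $\epsilon=\|e\|_2$. We now attain this accuracy without knowing $\|e\|_2$. Fix $K\in\{1,\dots,N\}$; the value $K=N$ requires no prior information. Define
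$$\nu(f)=\inf_{f'\in\mathbb R^d}\big(\|f-f'\|_2+\|f'\|_{*,K}\big),\qquad J_j(z)=s_j(z)+\nu(y-\Phi z).$$
Then $\nu$ is a norm and $\nu(f)\le\min(\|f\|_2,\|f\|_{*,K})$.

Let $Z$ be the set of all minimisers in (1), over all $\epsilon\ge0$. Since $\Phi$ is onto, the minimal value $\mu(\epsilon)$ in (1) is bounded and Lipschitz in $\epsilon$. Hence $Z=\{z:\|z\|_1=\mu(\|y-\Phi z\|_2)\}$ is compact. The procedure is as follows.

1. For $j=1,\dots,K$ choose a minimiser $z^{(j)}$ of $J_j$ on $Z$.
2. Call $l\le K$ *admissible* if $\|z^{(l)}-z^{(j)}\|_{[K]}\le48J_j(z^{(j)})$ for all $j\le l$. The index $1$ is always admissible.
3. Put $\Delta^\#_K(y)=z^{(l)}$, where $l$ is the largest admissible index.

Steps 2 and 3 follow Lepski's method [13], which is used in [3] to adapt the Lasso to unknown sparsity under Gaussian noise.

There is also a finite version. For $y\ne0$ and $L\in\mathbb N$, let $Z_L$ consist of $0$ and one minimiser of
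$$\tfrac12\|y-\Phi z\|_2^2+\lambda\|z\|_1 \tag{12}$$
for each $\lambda=2^{-i}\|\Phi^Ty\|_\infty$, $1\le i\le L$. For $y=0$ let $Z_L=\{0\}$. Then $Z_L\subset Z$, and the procedure run on $Z_L$ requires only $O(L)$ convex programs.

**Theorem 3.1.** *For every $k\le K$ such that $\Phi$ has RIP$(2k,\delta_0)$, and for all $x$ and $e$,*
$$\|\Delta_K^\#(\Phi x+e)-x\|_{[K]}\le C\big(\min(\|e\|_2,\|e\|_{*,K})+s_k(x)\big).$$
*If $Z_L$ is used in place of $Z$, the same holds with the additional term $C2^{-L}\sqrt k\,\|\Phi x+e\|_2$.*

*Proof.* RIP and $k\le K$ give $\|f\|_{*,k}\le\sqrt2\,\nu(f)$. We first show that
$$\|z-z'\|_{[k]}\le24(J_k(z)+J_k(z'))\qquad(z,z'\in\mathbb R^N). \tag{13}$$
Let $T$ index the $2k$ largest entries of $v=z-z'$. Put $A=\|v_T\|_2$ and $\rho=k^{-1/2}\|v_{T^c}\|_1$. Then $\rho\le s_k(z)+s_k(z')$ and $\|v_{T^c}\|_2\le\sqrt{A\rho}$. We have
$$\langle\Phi v_T,\Phi v\rangle\le\sqrt2A\|\Phi v\|_{*,k}\le2A\,\nu(\Phi v).$$
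Hence, by Proposition 2.1(1),
$$\|\Phi v_T\|_2^2\le2A\,\nu(\Phi v)+\sqrt2\,\|\Phi v_T\|_2\big(\sqrt{A\rho}+\rho\big).$$
Since $A\le2\|\Phi v_T\|_2$, we get $A\le8\nu(\Phi v)+3\sqrt{A\rho}+3\rho$, and so $A\le16\nu(\Phi v)+15\rho$. Therefore
$$\|v\|_{[k]}\le\tfrac32A+\rho\le24(\nu(\Phi v)+\rho),$$
which proves (13).

For $j\le k$ we have $J_k(z^{(k)})\le J_k(z^{(j)})\le J_j(z^{(j)})$. As $\|\cdot\|_{[K]}\le\|\cdot\|_{[k]}$, inequality (13) shows that $k$ is admissible. The selected index is thus at least $k$. Its admissibility and (13) give
$$\|\Delta_K^\#(y)-x\|_{[K]}\le72J_k(z^{(k)})+24J_k(x).$$
Proposition 2.1(1) implies $J_k(z)\le J_k(x)+4\|z-x\|_{[k]}$ for all $z$. Consequently
$$\|\Delta_K^\#(y)-x\|_{[K]}\le96(s_k(x)+\nu(e))+288\min_{z\in Z}\|z-x\|_{[k]}. \tag{14}$$
Theorem 2.4 with $\epsilon=\|e\|_2$ bounds the last minimum by $C(\|e\|_{*,k}+s_k(x))$. This proves the first claim.

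Inequality (14) holds for $Z_L$ by the same proof. Let $x+h$ minimise (12), where $t=\lambda\sqrt k\ge4C_1\|e\|_{*,k}$ and $\lambda>0$. Put $H=\|h\|_{[k]}$. Comparing with $x$ and using (9), we obtain
$$\tfrac12\|\Phi h\|_2^2+t\big(G_S(h)-2s_k(x)\big)\le\langle e,\Phi h\rangle\le\frac{tH}{2C_1}.$$
By Proposition 2.1(5),
$$\frac{tH}{2C_1}\le2ts_k(x)+\frac{tC_2}{C_1}\|\Phi h\|_2-\tfrac12\|\Phi h\|_2^2\le2ts_k(x)+\frac{t^2C_2^2}{2C_1^2}.$$
Thus $H\le C(t+s_k(x))$.

We may assume $y\ne0$, since otherwise $Z_L=Z$. The vector $0$ minimises (12) for $\lambda\ge\|\Phi^Ty\|_\infty$. So $Z_L$ contains a minimiser for $\lambda=2^{-i}\|\Phi^Ty\|_\infty$ for every integer $i\le L$. The smallest of these values with $t\ge4C_1\|e\|_{*,k}$ satisfies
$$t\le8C_1\|e\|_{*,k}+2^{-L}\sqrt{2k}\,\|y\|_2.$$
Inserting the resulting bound in (14) completes the proof. $\square$

For $K=k$ the noise term is optimal for every RIP matrix and every $e\neq0$. Indeed, Theorem 2.4(2) with $t=\|e\|_{*,k}$ gives a sparse signal for which every choice of $\epsilon$ has error at least $\|e\|_{*,k}/14$.

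Some input such as $K$ is needed to reach this accuracy. Take $\Phi=I$ and let $y$ be the indicator of $n$ coordinates. A noise-blind decoder which is exact on $\Sigma_n$ must return $y$. For $x=0$ and $e=y$ its error is then $\sqrt n$, although $\|e\|_{*,1}=1$.

**Geometric remarks.** The two norms of the noise are dual up to constants:
$$2^{-1/2}\|e\|_{*,k}\le\max_{\|f\|_\Phi\le1}\langle e,f\rangle\le12\|e\|_{*,k}.$$
For the left inequality, note that $\|\Phi w\|_\Phi\le\sqrt2$ when $w\in\Sigma_k$ is a Euclidean unit vector. For the right one, write $f=\Phi w$ with $\|w\|_1\le\sqrt k$. Then $\|w\|_{[k]}\le6$ by Proposition 2.1(4), and Proposition 2.1(2) applies.

So as $\epsilon$ grows from $0$ to $\|e\|_2$, the worst error on $\Sigma_k$ passes from the norm $\|e\|_\Phi$ of [16] to its dual norm. On $\Phi(\Sigma_k)$ both are equivalent to $\|e\|_2$. Elsewhere the dual norm can be much smaller. For standard Gaussian noise, concentration and a union bound over supports give $\mathbb E\|e\|_{*,k}\le C\sqrt{k\log(2N/k)}$, whereas $\mathbb E\|e\|_2\asymp\sqrt d$.
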